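# Valuing Go/No-Go Pilot Projects by Simulation in Time Subexponential in the Horizon: An Analytic Continuation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm running a pilot project decides at each date whether to fund one more step or to wait. We show that this compound option can be valued from a simulator, in any dimension and for any number of stages, at a cost subexponential in the horizon. The result holds for every discounted two-action problem with rewards in $[-1,1]$ whose transition kernels commute, as they do when market and technical uncertainty evolve independently. With discount factor $\alpha$ and $H=1/(1-\alpha)$, accuracy $\varepsilon$ is reached with $\exp(O(\sqrt H\ln^2(2H/\varepsilon)))$ simulator calls. Without commutation, the cost is known to be exponential in $H$. The proof adds a fictitious random subsidy and shows that the investment thresholds are holomorphic in the logarithm of its size. The restriction to two actions is necessary for this bound: with three commuting kernels and general bounded rewards, constant accuracy requires $\exp(\Omega(H^{2/3}/\ln H))$ calls.

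## 1 Introduction

A pilot project is exposed to two kinds of news. Market news arrives whatever the firm does, while technical news arrives only when the firm pays for another step. Since work can be suspended and resumed, the project is a chain of options, each written on the next. A realistic description may involve dozens of prices and test results, which rules out dynamic programming on a grid. Simulation is insensitive to dimension, but the errors or the costs of known simulation methods multiply along the chain. We ask how much of this compounding is unavoidable.

Roberts and Weitzman (1981) studied staged funding under technical uncertainty, Majd and Pindyck (1987) studied time to build under market uncertainty, and Pindyck (1993) combined the two risks. Errais and Sadowsky (2005), whose work is our starting point, formulated the pilot as a compound perpetual Bermudan option. They restricted it to go/no-go decisions and solved it by projected value iteration, in the manner of Tsitsiklis and Van Roy (1999). Their error bound multiplies the squared projection error made $i$ stages earlier by $\alpha^{2i}/(1-\alpha^2)^{i+1}$. In their five-stage example this factor reaches about three million. They also cautioned that variable investment levels might be much less tractable.

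Kearns, Mansour and Ng (2002) dispensed with basis functions. They showed that any discounted problem with finitely many actions and bounded rewards can be solved from a simulator at a cost independent of the state space. That cost is exponential in the horizon $H=1/(1-\alpha)$, and they proved this necessary even for two actions. The multilevel methods of Beck, Jentzen, Kleinberg and Kruse (2023) and of Şen, Hu and Kuhn (2026) are polynomial in $1/\varepsilon$ for a fixed horizon, but do not remove the exponential dependence on it.

Better results are known for special structures. Goldberg and Chen (2018) solved single stopping problems in time polynomial in the horizon for fixed accuracy, and AmaniHamedani et al. (2026) obtained a multiplicative scheme under stronger oracles. Chen (2021) treated a bounded number of exercises. Cetin, Chen and Goldberg (2025) allowed many exercises in packing problems, with an error of $\varepsilon$ times the horizon and a cost exponential in a power of $1/\varepsilon$. We know of no earlier guarantee subexponential in $H$ for compound options with general dynamics, when the number of stages and $1/\varepsilon$ are both of order $H$.

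Our contribution to dynamic programming is such a guarantee. Errais and Sadowsky relied on independent increments. We keep only one consequence of that property: waiting and then investing leads to the same distribution as investing and then waiting. For any two-action problem with this property and rewards in $[-1,1]$, Theorem 1 computes the value and near-optimal decisions with

$$\exp\big(O(\sqrt H\,\ln^2(2H/\varepsilon))\big)$$

simulator calls. It needs no convexity, smoothness, densities or basis functions.

We draw two conclusions for real options. First, suppose that the step cost is constant, the present value of funding forever is bounded, and the terminal value already includes the option to defer the launch. The cost is then linear in $H$ and subexponential in $1/\varepsilon$ (Theorem 2). Second, the go/no-go restriction matters. With general bounded rewards, a second positive investment level already makes the bound of Theorem 1 unattainable (Theorem 3).

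Several ingredients have earlier sources. Subsidizing one of two actions is the device of Whittle (1988). The interpretation of policy iteration as Newton's method is developed in Puterman and Brumelle (1979), and its implementation by simulated runs in Tesauro and Galperin (1996). Predictor-corrector continuation is classical (Allgower and Georg, 1990). Deriving an algorithm from a domain of holomorphy follows the approach of Barvinok (2016) to partition functions. Equation (4) below is a stochastic counterpart of the recursion for queues in series (Glynn and Whitt, 1991). The new step is Proposition 2, which finds such a domain for optimal investment thresholds.

Section 2 describes the model. Section 3 constructs the algorithm and proves its guarantee. Section 4 examines the frequency of funding decisions and the number of investment levels. Section 5 lists what remains open.

## 2 The Model

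### 2.1 General Structure

The state of a pilot is $x=(\xi,\theta,j)$. Here $\xi$ is the market state, $\theta$ is the technical state, and $j\le N$ is the number of steps remaining. Both $\xi$ and $\theta$ lie in arbitrary measurable spaces and may contain entire histories. All probabilities refer to a fixed pricing measure.

At each date the market moves by a kernel $M$ acting on $\xi$ alone. If the firm invests, an independent kernel $G$ acting on $(\theta,j)$ also updates the technical state and lowers $j$ by one. When $j=0$, $G$ does nothing. Waiting and investing therefore have kernels

$$P_0=M,\qquad P_1=MG. \tag{1}$$

Each step costs $I\in(0,1]$. On completion the firm receives $W(\xi,\theta)\in[0,1]$, which we discount by one period and include in the reward of the last step.

The simplified model of Errais and Sadowsky has this form. Its log cost is $\xi+\theta$, both kernels add normal increments, and $W$ is a perpetual put measured in units of its strike.

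### 2.2 Assumptions

Section 3 uses much less than this structure. Let $\mathcal X$ be a measurable space with Markov kernels $P_0,P_1$ and measurable rewards $r_0,r_1$. Let $\alpha\in(0,1)$ and $H=1/(1-\alpha)$.

**Assumption 1: Simulation.** Given a state $x$ and an action $a$, a simulator returns a next state with law $P_a(x,\cdot)$ and a reward in $[-1,1]$ with mean $r_a(x)$. Each call uses fresh randomness.

**Assumption 2: Commutation.** $P_0P_1=P_1P_0$.

The kernels (1) commute because $M$ and $G$ act on different coordinates. Since the rewards are arbitrary, step costs may depend on the whole state. Multiple exercise options are included by letting $G$ count the rights used.

Assumption 2 also holds for a random walk controlled by choosing between two step distributions. It holds for a Bayesian two-armed bandit with any joint prior, because the posterior does not depend on the order of the observations.

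### 2.3 Bellman Equation

The value $V$ is the bounded solution of

$$V=\max_{a}\,\{r_a+\alpha P_aV\}. \tag{2}$$

A policy is $\varepsilon$-optimal if its expected discounted reward from each $x$ is at least $V(x)-\varepsilon$. We count simulator calls, arithmetic operations, elementary function evaluations and uniform random draws at unit cost. Constants in $O(\cdot)$ are absolute. We write $u^\pm=\max(\pm u,0)$, and $\|\cdot\|_2$ for the root mean square.

## 3 Solution Approach: Continuation in a Random Subsidy

We pay the firm a fictitious subsidy, positive or negative, whenever it invests. A very large subsidy makes the optimal decision obvious, and a very small one leaves the problem almost unchanged. We pass from one extreme to the other in rounds, each of which adds one level of nested simulation. The task is to show that about $\sqrt H$ rounds suffice.

### 3.1 Theoretical Foundation

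Let $\zeta$ have the logistic distribution function $\Phi(u)=1/(1+e^{-u})$. Its density is symmetric, is at most $1/4$, and has total variation $1/2$. Also $Ee^{t\zeta}=\pi t/\sin\pi t$ for $|t|<1$. Introduce a random walk $y_t=y_{t-1}+\zeta_t$, independent of the project, with transition operator $\Gamma f(y)=Ef(y+\zeta)$. Put

$$\ell=4\sqrt H,\qquad \beta=1-\frac1{2H},\qquad c_1=Ee^{\zeta/\ell},\qquad c_2=Ee^{2\zeta/\ell},\qquad \gamma=1-\alpha c_1 .$$

From $\sin u\ge u-u^3/6$ we get $1/c_2\ge1-\pi^2/(24H)\ge\beta$. Since $\alpha\le\beta^2$,

$$1\le c_1\le c_2\le2,\qquad \alpha c_2\le\beta,\qquad \frac1{2H}\le\gamma\le1. \tag{3}$$

For real $z$, the *subsidized problem* has state $(x,y)$ and pays the extra reward

$$g_z(y)=e^z\sinh(y/\ell)$$

for action 1. The weight $w_z(y)=1+e^z\cosh(y/\ell)$ bounds its rewards and satisfies $\alpha\Gamma w_z\le\beta w_z$. Its Bellman operator is therefore a contraction in the $w_z$-weighted supremum norm. Write $V^z$ for its value, and set

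$$Q_a^z=r_a+ag_z+\alpha\Gamma P_aV^z,\qquad D^z=Q_1^z-Q_0^z .$$

Let $V_n^z$ be the value iterates starting from $V_0^z=0$, and define $Q_{a,n}^z$ and $D_n^z$ from them in the same way. Then $D_n^z\to D^z$ pointwise.

Finally, let

$$\mu_z=\frac{e^z}{2H\ell},\qquad \Lambda_z=e^z+2H,\qquad J_z=\{y:|g_z(y)|\le2H\}=[-\rho_z,\rho_z].$$

We have $\rho_z\le1/\mu_z$. On $J_z$ we have $e^z\cosh(y/\ell)\le\Lambda_z$ and $w_z\le2\Lambda_z$.

The first proposition contains our only use of Assumption 2. It shows that the advantage of investing obeys a monotone recursion of its own.

**Proposition 1** *Let $b=r_1-r_0+\alpha P_1r_0-\alpha P_0r_1$. Then $D_0^z=r_1-r_0+g_z$ and*

$$D_{n+1}^z=b+\gamma g_z+\alpha P_1\Gamma(D_n^z)^+-\alpha P_0\Gamma(D_n^z)^-. \tag{4}$$

*The function $D^z(x,\cdot)$ has slope at least $\mu_z$ everywhere and at most $\Lambda_z$ on $J_z$. It has a unique zero $U(x,z)$, which lies in $J_z$.*

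**Proof.** Omit the index $z$. We can write $V_{n+1}$ either as $Q_{0,n}+D_n^+$ or as $Q_{1,n}+D_n^-$. Use the first form under $P_1$ and the second under $P_0$:

$$\begin{aligned}D_{n+1}=r_1-r_0+g&+\alpha\Gamma P_1\big(r_0+\alpha\Gamma P_0V_n+D_n^+\big)\\&-\alpha\Gamma P_0\big(r_1+g+\alpha\Gamma P_1V_n+D_n^-\big).\end{aligned}$$

The terms in $V_n$ cancel by commutation, and $\Gamma g=c_1g$. This proves (4).

By induction $D_n-\gamma g$ is nondecreasing in $y$, and so is its limit. The slope of $D$ is thus at least $\gamma e^z/\ell\ge\mu_z$.

The value $V^z$ differs by at most $H$ from the value obtained when $r_0=r_1=0$, which does not depend on $x$. Hence $|(P_1-P_0)V^z|\le2H$. It follows that

$$D-g=r_1-r_0+\alpha\Gamma(P_1-P_0)V^z$$

is bounded in absolute value by $2+2\alpha H=2H$. It is also $H$-Lipschitz in $y$, since the logistic density has total variation $1/2$. So $D$ has a unique zero, this zero lies in $J_z$, and the slope on $J_z$ is at most $H+\Lambda_z/\ell\le\Lambda_z$. ■

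It is therefore optimal to invest when $y>U(x,z)$. This threshold may depend very irregularly on $x$, but its dependence on $z$ is analytic, with bounds that involve only $H$.

**Proposition 2** *For each $x$, the function $U(x,\cdot)$ extends holomorphically to $\Sigma=\{|\operatorname{Im}z|<1/(2\ell)\}$, with $|\operatorname{Im}U|\le1/2$. For real $z$ and $p\ge1$,*

$$|\partial_z^pU(x,z)|\le p!\,(2\ell)^p. \tag{5}$$

**Proof.** Let $S=\{y\in\mathbb C:|\operatorname{Im}y|<1\}$. Consider functions $F$ on $\mathcal X\times S\times\Sigma$ that are measurable in $x$, holomorphic in $(y,z)$, and real for real $(y,z)$. Call such a function *admissible* if:

- (A1) $\operatorname{Re}\partial_yF\ge\gamma e^{\operatorname{Re}z}/(2\ell)$.
- (A2) $\operatorname{Im}F>0$ when $\operatorname{Im}y=1/2$, and $\operatorname{Im}F<0$ when $\operatorname{Im}y=-1/2$.
- (A3) $|F|\le Ae^{|\operatorname{Re}y|/\ell}$, with $A$ independent of $x,y$ and locally uniform in $z$.

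We show by induction that every $D_n$ has an admissible extension. The constant $A$ may grow with $n$, as it serves only to justify integrals.

*Step 1: the subsidy.* Write $g_z(y)=\frac12(e^{z+y/\ell}-e^{z-y/\ell})$. On $S\times\Sigma$, both exponents have imaginary part less than $3/8$ in absolute value. Thus $\operatorname{Re}\partial_yg_z\ge e^{\operatorname{Re}z}/(2\ell)$. When $\operatorname{Im}y=1/2$, the first exponent has positive imaginary part and the second has negative imaginary part, so $\operatorname{Im}g_z>0$. The case $\operatorname{Im}y=-1/2$ is symmetric. Therefore $D_0$ and $b+\gamma g_z$ are admissible.

*Step 2: inversion.* Let $F$ be admissible, fix $x$ and $z$, and write $F'=\partial_yF$. Integrating (A1) along segments shows that $|F(y)-F(y')|$ is at least a positive constant times $|y-y'|$. In particular, $F$ is injective on $S$.

For real $s$, the function $t\mapsto\operatorname{Im}F(s+it)$ has derivative $\operatorname{Re}F'>0$. By (A2) it has one zero $t(s)\in(-1/2,1/2)$, which is smooth in $s$. The real function $f(s)=F(s+it(s))$ satisfies $f'/F'=1+it'$. Taking real parts gives

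$$f'=|F'|^2/\operatorname{Re}F'\ge\operatorname{Re}F'.$$

So $f$ is an increasing bijection of $\mathbb R$.

For each real $v$, the equation $F(x,y,z)=v$ thus has a unique root $y=\psi(x,v,z)$ in $S$, and $|\operatorname{Im}\psi|<1/2$. This root is holomorphic in $z$ by the implicit function theorem, and real for real $z$. It is measurable in $(x,v)$, being a limit of approximate roots chosen from a countable dense set.

If $v>A$, then $v>f(0)$, so $\operatorname{Re}\psi>0$. Using (A3), and arguing symmetrically for $v<-A$, we obtain

$$e^{-\operatorname{sgn}(v)\operatorname{Re}\psi(x,v,z)}\le(A/|v|)^\ell\qquad(|v|>A). \tag{6}$$

*Step 3: the recursion.* Define

$$F_+=\int_0^\infty\Phi\big(y-\psi(x,v,z)\big)\,dv,\qquad F_-=\int_{-\infty}^0\Phi\big(\psi(x,v,z)-y\big)\,dv .$$

For real $(y,z)$, the integrands are the probabilities that $F(x,y+\zeta,z)>v$ and that $F(x,y+\zeta,z)<v$. Hence $F_\pm=\Gamma(F^\pm)$ there.

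For complex $(y,z)$, the argument $u$ of $\Phi$ satisfies $|\operatorname{Im}u|<3/2<\pi/2$. In this strip $e^{-u}$ and $\cosh u$ have positive real parts, so

$$|\Phi(u)|\le\min(1,e^{\operatorname{Re}u}),\qquad \operatorname{Re}\Phi'(u)=\operatorname{Re}\frac1{2+2\cosh u}>0. \tag{7}$$

Since $\Phi$ is real on the real axis, $\operatorname{Im}\Phi(u)$ has the sign of $\operatorname{Im}u$.

Put $v_0=Ae^{|\operatorname{Re}y|/\ell}$. By (6) and (7), each integrand has modulus at most $\min\{1,(v_0/|v|)^\ell\}$. Thus $F_\pm$ are holomorphic, may be differentiated under the integral, and satisfy $|F_\pm|\le2v_0$.

By (7), the $y$-derivatives of $F_+$ and $-F_-$ have nonnegative real parts. When $\operatorname{Im}y=1/2$ we have $\operatorname{Im}(y-\psi)>0$, so $F_+$ and $-F_-$ have nonnegative imaginary parts. These signs reverse when $\operatorname{Im}y=-1/2$. All these properties survive averaging over $x$. Therefore

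$$b+\gamma g_z+\alpha P_1F_+-\alpha P_0F_-$$

is admissible. By (4), it extends $D_{n+1}$ whenever $F$ extends $D_n$.

*Step 4: the limit.* Let $U_n(x,z)$ be the root at $v=0$ of the extension of $D_n$. It is holomorphic on $\Sigma$ with $|\operatorname{Im}U_n|<1/2$. For real $z$ it converges to $U(x,z)$, because the increasing functions $D_n^z(x,\cdot)$ converge to a strictly increasing one.

If $f$ is holomorphic near the closed disc of radius $r$ about $z$, then for $p\ge1$,

$$\frac{r^pf^{(p)}(z)}{p!}=\frac i\pi\int_0^{2\pi}\operatorname{Im}f(z+re^{it})\,e^{-ipt}\,dt .$$

The right side has modulus at most 1 when $|\operatorname{Im}f|\le1/2$. The case $p=1$, together with convergence at $z=0$, shows that the $U_n(x,\cdot)$ are locally uniformly bounded. Vitali's theorem gives the extension of $U$. Applying the formula to $U$ and letting $r\uparrow1/(2\ell)$ gives (5). ■

Thresholds for a given subsidy can now be predicted from thresholds for larger subsidies. Fix an integer $p\ge1$. For $0\le i<p$, set

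$$h=\frac1{256\,\ell},\qquad z^{(i)}=z+h\Big(1+\frac ip\Big),\qquad \lambda_i=\prod_{0\le k<p,\ k\ne i}\frac{p+k}{k-i}.$$

**Proposition 3** *We have $\sum_i|\lambda_i|\le8^p$. For all $x$ and real $z$,*

$$\Big|U(x,z)-\sum_i\lambda_iU(x,z^{(i)})\Big|\le64^{-p}.$$

**Proof.** The first claim follows from

$$|\lambda_i|=\frac p{p+i}\binom{2p-1}{p}\binom{p-1}{i}.$$

The $\lambda_i$ are the Lagrange weights for evaluating at $z$ the polynomial that interpolates at the $z^{(i)}$. Every node lies within $2h$ of $z$. By (5), the interpolation remainder is at most $(2\ell)^p(2h)^p=64^{-p}$. ■

Extrapolation magnifies errors in its inputs, so we follow it with a correction that squares the error. A *threshold estimator of error $\eta$ at $z$* is a randomized procedure that, for every $x$, returns $\hat U$ with $\|\hat U-U(x,z)\|_2\le\eta$. We clip its output to $J_z$, which cannot increase the error. Its *policy* calls the procedure afresh at each date and invests if $y_t>\hat U$.

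**Proposition 4** *Given a threshold estimator of error $\eta\le1/2$ at $z$, one can construct another of error*

$$38H^2\ell\,(1+2He^{-z})\,\eta^2 .$$

*With $q=\lceil\eta^{-2}\rceil$ and $T=\lceil2H\ln q\rceil$, it makes at most $2q^4T$ calls to the simulator and at most as many to the given estimator.*

**Proof.** We first bound the loss of the given policy. Start it at $(x,y)$ with a prescribed first action $a$. Telescoping the Bellman equation shows that its expected subsidized reward falls short of $Q_a^z(x,y)$ by

$$\sum_{t\ge1}\alpha^t\,E\big[V^z(x_t,y_t)-Q^z_{a_t}(x_t,y_t)\big]. \tag{8}$$

The remainder in the telescoping sum vanishes because $\alpha^tEw_z(y_t)\le\beta^tw_z(y)$.

Let $e_t=|\hat U-U(x_t,z)|$ be the error at date $t$. The bracket in (8) is zero unless $y_t$ lies between the two thresholds. In that case it equals $|D^z(x_t,y_t)|\le\Lambda_ze_t$. The shock $\zeta_t$ is independent of $(x_t,y_{t-1},\hat U)$, so this event has conditional probability at most $e_t/4$. Hence

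$$E\big[V^z(x_t,y_t)-Q^z_{a_t}(x_t,y_t)\big]\le\Lambda_z\eta^2, \tag{9}$$

and (8) is at most $H\Lambda_z\eta^2$.

Now let $y\in J_z$. We have $\|e^{\pm y_t/\ell}\|_2=e^{\pm y/\ell}c_2^{t/2}$. By (3), the discounted subsidized reward at date $t$ has norm at most $\beta^tw_z(y)\le2\Lambda_z\beta^t$. The total from a run of $T$ dates therefore has norm at most $4H\Lambda_z$. Truncation changes its mean by at most $4H\Lambda_z\beta^T\le4H\Lambda_z\eta^2$.

Divide $J_z$ into $q$ equal intervals. At each midpoint $u_i$, average $q^3$ independent runs for each first action, and subtract to obtain an estimate $\hat D_i$ of $D^z(x,u_i)$. Its bias is at most $10H\Lambda_z\eta^2$ in absolute value, and its standard deviation is at most $8H\Lambda_zq^{-3/2}$. Bounding the largest squared fluctuation by the sum of the squares, we find that $e=\max_i|\hat D_i-D^z(x,u_i)|$ satisfies

$$\|e\|_2\le18H\Lambda_z\eta^2 .$$

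Return

$$-\rho_z+\frac{2\rho_z}{q}\,\#\{i:\hat D_i\le0\}.$$

By Proposition 1, every midpoint below $U-e/\mu_z$ is counted, and none above $U+e/\mu_z$ is. The error is thus at most $\rho_z/q+e/\mu_z$. Its norm is at most $19H\Lambda_z\eta^2/\mu_z$, which is the stated bound. ■

### 3.2 The Algorithm

Fix $\varepsilon\in(0,1]$ and set

$$B=\frac{2600H^5}{\varepsilon},\quad p=\lceil\log_8(4B)\rceil,\quad\delta=8^{-p},\quad z_{\min}=\ln\frac{\varepsilon}{8H},\quad z_{\max}=\ln\frac{2H\ell}{\delta^3}.$$

For $z\ge z_{\min}$, define the recursive procedure $\mathrm{Threshold}(x,z)$ as follows.

- If $z\ge z_{\max}$, return 0.
- Otherwise, form the predictor which, at any state $x'$, returns $\sum_i\lambda_i\,\mathrm{Threshold}(x',z^{(i)})$.
- Apply the correction of Proposition 4 to this predictor with $\eta=2\delta^2$, and return its output at $x$.

To manage the project, the firm privately generates the random walk $y_t$, starting from a logistic $y_0$. It invests at date $t$ if $y_t>\mathrm{Threshold}(x_t,z_{\min})$.

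**Theorem 1** *Under Assumptions 1 and 2, this policy is $\varepsilon$-optimal, and each of its decisions costs*

$$\exp\big(O(\sqrt H\,\ln^2(2H/\varepsilon))\big). \tag{10}$$

*Within the same bound one can compute, for any given $x$, an estimate $\hat V$ with $\|\hat V-V(x)\|_2\le\varepsilon$.*

**Proof.** We claim that Threshold has error at most $\delta^3$ at every $z\ge z_{\min}$. For $z\ge z_{\max}$ this holds because $|U|\le1/\mu_z\le\delta^3$. Suppose it holds at all arguments of at least $z+h$. By Proposition 3, the predictor at $z$ has error at most

$$8^p\delta^3+64^{-p}=2\delta^2 .$$

For $z\ge z_{\min}$, the coefficient in Proposition 4 is at most $38\cdot4\cdot17\,H^5/\varepsilon\le B$. The corrected error is therefore at most $4B\delta^4\le\delta^3$. The claim follows by induction.

Put $L=\ln(2H/\varepsilon)$. Then $p=O(L)$ and $z_{\max}-z_{\min}=O(L)$. Each recursive call raises $z$ by at least $h$, so the depth is $O(\sqrt HL)$. Each call performs $e^{O(L)}$ operations and recursive calls. This proves (10).

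Because $y_0$ is logistic, (9) applies to the firm's policy at every $t\ge0$, with $\eta=\delta^3$. Its loss in the subsidized problem at $z_{\min}$ is at most $3H^2\delta^6\le\varepsilon/4$. The expected subsidies of any two policies differ by at most

$$\sum_{t\ge0}\alpha^tE|g_{z_{\min}}(y_t)|\le e^{z_{\min}}c_1\sum_{t\ge0}\beta^t\le\varepsilon/2 .$$

Comparing with an optimal policy for (2), we see that the loss in the original problem is at most $3\varepsilon/4$.

To estimate $V(x)$, average the unsubsidized discounted rewards of $\lceil64H^2/\varepsilon^2\rceil$ independent runs of this policy, each of length $\lceil H\ln(8H/\varepsilon)\rceil$. Truncation and sampling each contribute at most $\varepsilon/8$. ■

Neither the number of stages nor the state space enters (10). The improvement over general methods concerns long horizons. For fixed $H$ and $\varepsilon\to0$, the multilevel bounds cited in Section 1 are better.

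## 4 Economic Analysis

### 4.1 The Frequency of Funding Decisions

Dividing a pilot into shorter steps increases both $N$ and $H$. It leaves almost unchanged the quantity

$$C=\frac I{1-\alpha},$$

the present value of funding forever. In the example of Errais and Sadowsky, $C$ is about 2 in units of the commercial revenue. We show that the exponent can be made to depend on $C$ instead of $H$.

**Theorem 2** *Consider the pilot of Section 2.1 with constant step cost $I$, and suppose that $\alpha MW\le W$. Let $\varepsilon\in(0,1]$ and $H'=2+C/\varepsilon$. The conclusions of Theorem 1 can be achieved at cost*

$$H\exp\big(O(\sqrt{H'}\,\ln^2(H'/\varepsilon))\big).$$

The condition on $W$ holds when $W$ is the value of a perpetual option to launch. For bounded $C$, the cost is $H\exp(O(\varepsilon^{-1/2}\ln^2(2/\varepsilon)))$, whatever the number of stages.

**Proof.** If $\varepsilon<4I$, then $H\le4C/\varepsilon$ and Theorem 1 applies directly. Otherwise let

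$$n=\min\{\lceil H\rceil,\ \lfloor\varepsilon/(4I)\rfloor\},$$

and require the firm to hold each decision for a block of $n$ dates. The block problem has commuting kernels $P_0^n,P_1^n$ and rewards in $[-nI,1]\subset[-1,1]$. Simulating a block takes $n\le2H$ calls. Since $\alpha^{-n}\ge1+n/H$, its horizon is

$$\frac1{1-\alpha^n}\le1+\frac Hn\le2+\frac{8C}{\varepsilon}.$$

By Theorem 1 with accuracy $\varepsilon/2$, it remains to show that blocking loses at most $2nI\le\varepsilon/2$.

Realize the market path and the successive technical states $\theta_0,\dots,\theta_N$ independently. Let $k_t$ count the steps completed by date $t$ under an optimal policy. Define a block policy, with count $\tilde k_t$, that invests throughout the block beginning at $t$ exactly when $\tilde k_t<k_t+n$. Induction over blocks gives

$$k_t\le\tilde k_t\le k_t+2n\qquad\text{for all }t.$$

The block policy has therefore seen every technical outcome needed to compute $k_t$, so it is implementable. Although it uses the history, its expected reward cannot exceed the Markov optimum of the block problem.

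The discounted expenditure of the optimal policy is $I(1-\alpha)\sum_t\alpha^tk_{t+1}$. The same formula shows that the block policy spends at most $2nI$ more. It also finishes no later. Given the technical states, both completion dates are stopping times of the market, and $\alpha^tW(\xi_t,\theta_N)$ is a nonnegative supermartingale. By optional sampling, the block policy has at least as large an expected terminal payoff. ■

### 4.2 The Number of Investment Levels

Suppose now that the firm may wait, invest at a low level, or invest at a high level. Commutation then no longer yields the bound (10). In the examples below the technical state merely counts the steps taken at each level. The rewards depend on the state and are not those of a log-normal model.

**Theorem 3** *There is a constant $c>0$ such that the following holds for all sufficiently large $H$. Suppose that an algorithm estimates $V(x)$ to within $1/10$, with probability at least $2/3$, for every three-action problem with pairwise commuting kernels and a simulator as in Assumption 1. Then it makes at least $\exp(cH^{2/3}/\ln H)$ calls in the worst case.*

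**Proof.** Let $n=2^m$ be the largest power of two with $n^3\le H$. Let $d$ be the largest integer with $2md+1\le n^2/20$, and put $k=2md$. Then $d=\Omega(H^{2/3}/\ln H)$. We show that $2^d$ calls are necessary.

*Step 1: a game of $k$ rounds.* The firm has a position $u\in\mathbb Z_n^2$, initially 0. Let $v_0,v_1,\dots$ cycle through the $2m$ vectors

$$(1,0),(2,0),\dots,(2^{m-1},0),(0,1),(0,2),\dots,(0,2^{m-1}).$$

In round $i$ the firm chooses a bit $a$. The market then reveals an independent, uniformly random function $R:\mathbb Z_n^2\to\{0,1\}$. The position becomes $u+(a\oplus R(u))v_i$, where $\oplus$ is addition modulo 2.

Market histories $\omega$ form a tree. An instance specifies a root label $s_\emptyset\in\mathbb Z_n^2$ and a bit $a_\omega$ at each internal node. The other labels are defined by

$$s_{\omega R}=s_\omega+\big(a_\omega\oplus R(s_\omega)\big)v_{|\omega|}.$$

The firm wins if its final position equals the label of the leaf reached.

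*Step 2: realization with three actions.* The market state records the date and the history of $R$'s. The technical state is a pair of counters $(n_1,n_2)$, read modulo $4n$. Action 0 changes neither counter, action 1 increments $n_1$, and action 2 increments $n_2$. These kernels commute. Between rounds, position $u$ is represented by the counters $4u$. A round with $v_i=(2^s,0)$ runs as follows.

1. For one date the firm chooses action 0 or 2, meaning $a=0$ or $a=1$. The market then reveals $R$.
2. For one date it takes action 2 if $R(u)=1$, and action 0 otherwise. Now $n_2\equiv1\pmod4$ exactly when $a\oplus R(u)=1$.
3. For $4\cdot2^s$ dates it takes action 1 if $n_2\equiv1\pmod4$, and action 0 otherwise.
4. For two dates it takes action 2 if $n_2\bmod4<2$, and action 0 otherwise.
5. For $4n-2$ dates it takes action 2, which restores $n_2$ modulo $4n$.

For $v_i=(0,2^s)$, exchange the coordinates. Each instruction depends only on the current state, since in item 2 the position $u$ is recovered by dividing the counters by 4 and rounding down.

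The game lasts $T\le7nk\le H/2$ dates, so $\alpha^T\ge1/2$. Pay $-1$ for disobeying an instruction, and pay 1 at date $T$ if the counters represent the winning position. All other rewards are zero. A path that disobeys earns at most zero. Hence $V$ is $\alpha^T$ times the optimal probability of winning.

*Step 3: two distributions of instances.* Draw all bits $a_\omega$ independently and uniformly. In case A, set $s_\emptyset=0$. The firm wins surely by choosing $a_\omega$ at each node, so $V=\alpha^T$.

In case B, draw $s_\emptyset$ uniformly. In any fixed instance, while $u\ne s_\omega$, the bits $R(u)$ and $R(s_\omega)$ are independent and uniform. Until it reaches zero, $u-s_\omega$ therefore follows a random walk whose increments have a law independent of the policy and the instance. Started uniformly, such a walk is uniform at every round. It visits zero with probability at most $(k+1)/n^2\le1/20$. By Markov's inequality, $V\le\alpha^T/2$ with probability at least $9/10$.

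*Step 4: few leaves reveal nothing.* We claim that, for a node $\omega$ at height $2me$, the joint law of the labels of any fewer than $2^e$ leaves below it does not depend on $s_\omega$. This is trivial for $e=0$.

For $e\ge1$, group the leaves by their ancestors $2m$ levels below $\omega$. At most one group has $2^{e-1}$ or more members. Given the labels of these ancestors, the groups are independent, and by induction the smaller groups have fixed laws. The law of the large group, if there is one, depends only on its ancestor's label. Along the path to that ancestor, the $2m$ bits $a\oplus R(s)$ are independent and uniform, because each involves a fresh bit $a$. The ancestor's label is thus uniform on $\mathbb Z_n^2$, whatever $s_\omega$ is. This proves the claim.

*Step 5: conclusion.* Instances differ only in their leaf rewards, and a call reveals at most one leaf label. Give the algorithm that entire label. Fix its random choices and those of the market simulator. The probability of a transcript of fewer than $2^d$ calls is then the probability that a fixed set of fewer than $2^d$ leaves has specified labels. By Step 4, it is the same in cases A and B.

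The output therefore has the same law in both cases. Yet it must exceed $3\alpha^T/4$ with probability at least $2/3$ in case A, and fall below it with probability at least $3/5$ in case B. This is impossible. ■

## 5 Conclusions

When market and technical uncertainty evolve independently, waiting and investing commute. For go/no-go decisions with bounded rewards, this fact alone removes the exponential dependence on the horizon that general simulation methods must incur. Commutation makes the advantage of investing obey a monotone recursion. A persistent logistic subsidy turns that monotonicity into holomorphy, and holomorphy allows long continuation steps. Errors do not accumulate across these steps, because each correction restores the same accuracy.

The result concerns worst-case complexity. Its constants are far too large for the algorithm to compete with regression methods in practice.

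Two questions remain open. We have no matching lower bound for two actions, so the exponent $\sqrt H$ may be improvable. For three commuting actions, Theorem 3 excludes that exponent but does not decide whether some subexponential algorithm exists.

## References

[1] Allgower, E. L. and Georg, K., *Numerical Continuation Methods: An Introduction*, Springer, 1990.

[2] AmaniHamedani, A., Aouad, A., Işık, S., Kesselheim, T. and Saberi, A., Bayesian Optimal Stopping: Invincible Prophets and Achievable Philosophers, arXiv:2611.26829, 2026.

[3] Barvinok, A., *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[4] Beck, C., Jentzen, A., Kleinberg, K. and Kruse, T., Nonlinear Monte Carlo Methods with Polynomial Runtime for Bellman Equations of Discrete Time High-Dimensional Stochastic Optimal Control Problems, arXiv:2303.03390, 2023.

[5] Cetin, S., Chen, Y. and Goldberg, D. A., Online Stochastic Packing and Combinatorial Allocation with General Correlations, arXiv:2508.13458, 2025.

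[6] Chen, Y., *Efficient Algorithms for High-Dimensional Data-Driven Sequential Decision-Making*, PhD Thesis, Cornell University, 2021.

[7] Errais, E. and Sadowsky, J., Valuing Pilot Project Investments in Incomplete Markets: A Compound Option Approach, working paper, Stanford University, 2005.

[8] Glynn, P. W. and Whitt, W., Departures from Many Queues in Series, *Annals of Applied Probability* 1, 546-572, 1991.

[9] Goldberg, D. A. and Chen, Y., Polynomial Time Algorithm for Optimal Stopping with Fixed Accuracy, arXiv:1807.02227, 2018.

[10] Kearns, M., Mansour, Y. and Ng, A. Y., A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes, *Machine Learning* 49, 193-208, 2002.

[11] Majd, S. and Pindyck, R. S., Time to Build, Option Value, and Investment Decisions, *Journal of Financial Economics* 18, 7-27, 1987.

[12] Pindyck, R. S., Investments of Uncertain Cost, *Journal of Financial Economics* 34, 53-76, 1993.

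[13] Puterman, M. L. and Brumelle, S. L., On the Convergence of Policy Iteration in Stationary Dynamic Programming, *Mathematics of Operations Research* 4, 60-69, 1979.

[14] Roberts, K. and Weitzman, M. L., Funding Criteria for Research, Development, and Exploration Projects, *Econometrica* 49, 1261-1288, 1981.

[15] Şen, B., Hu, Y. and Kuhn, D., Multistage Conditional Compositional Optimization, arXiv:2604.14075, 2026.

[16] Tesauro, G. and Galperin, G. R., On-line Policy Improvement Using Monte-Carlo Search, *Advances in Neural Information Processing Systems* 9, 1996.

[17] Tsitsiklis, J. N. and Van Roy, B., Optimal Stopping of Markov Processes: Hilbert Space Theory, Approximation Algorithms, and an Application to Pricing High-Dimensional Financial Derivatives, *IEEE Transactions on Automatic Control* 44, 1840-1851, 1999.

[18] Whittle, P., Restless Bandits: Activity Allocation in a Changing World, *Journal of Applied Probability* 25A, 287-298, 1988.
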